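# POVM-based shadow tomography for arbitrary sums of $k$-body terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Saha and Sengupta showed that classical shadows built from an informationally complete POVM predict $L$ observables, each supported on $k$ qubits, from $O(\log L)$ samples. Their prefactor for the Pauli-6 POVM grows as $9^k$. We extend this guarantee to every sum of $k$-body terms with bounded operator norm, for any number of terms and qubits. For Pauli-6 we lower the prefactor to $(3+2\sqrt2)^k$ for the sample mean, and show that this base is optimal for that estimator. A clipped mean achieves $(21/4)^k$ on all states and $4^k$ on separable states. No processing of the same data achieves a base below $4$. For observables supported on $k$ qubits, we improve the $4^k$ bound of Huang, Kueng and Preskill to $(13/4)^k$.

## I. Introduction

Experiments on large quantum systems usually aim at a list of expectation values rather than the full density matrix. Shadow tomography [1] asks how few copies suffice for such a list. Huang, Kueng and Preskill [2] showed that random single-qubit Pauli measurements estimate any $k$-qubit observable of unit norm with second moment at most $4^k$. Acharya, Saha and Sengupta [3] replaced the random bases by an informationally complete (IC) POVM. Their main theorem says that $B\log(2L/\delta)/(2\epsilon^2)$ samples suffice for $L$ sample means. For Pauli strings of weight $k$ they obtain $B=4\cdot9^k$ with the Pauli-6 POVM.

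Energies, structure factors and moments of Hamiltonians are not supported on a few qubits. They are sums of many $k$-body terms. What does it cost to predict such a sum when only its operator norm is bounded?

Adding up the errors of the terms can cost a factor of order $n^{k-1}$ in samples on $n$ qubits. Huang, Chen and Preskill [4] avoid this loss when each qubit meets a bounded number of terms. If every term has weight exactly $k$, the second moment is at most $9^k$, as observed by Anschuetz [5, Lemma 67]. For general sums, the bound of Becker, Slote, Volberg and Zhang on homogeneous parts [6, Lemma 4] gives order $(3+3\sqrt2)^{2k}\approx52.5^k$. The last two bounds square the largest possible value of the estimator. West *et al.* [7] recently removed the corresponding loss for fermionic shadows, and noted that it was unclear how to treat other protocols.

In this work we bound the second moment directly, for any product IC POVM, and prove lower bounds for Pauli-6. As in [7], we use the fact that unital positive maps send $O^2$ to an operator of norm at most $\|O\|^2$. Our new step is to factor these inequalities analytically and apply the maximum principle, so that the loss depends only on $k$. Extrapolation in a noise parameter is familiar from population recovery [8]. Our use of a transposition symmetry is in the spirit of Rains' shadow enumerators [9].

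## II. Generalized Measurements

### A. Informational completeness and duals

A POVM on $\mathbb C^d$ is a finite family of operators $M_a\ge0$ with $\sum_aM_a=I$. It is informationally complete if the $M_a$ span all $d\times d$ matrices. It then has *duals*, which are Hermitian matrices $D_a$ of trace one such that

$$\sum_a \operatorname{tr}(M_aA)\,D_a=A,\qquad\text{equivalently}\qquad \sum_a \operatorname{tr}(D_aA)\,M_a=A \tag{1}$$

for all $A$. The inverted measurement channel of [3] produces such duals. See [10, 11] for the general theory and [12] for their optimization for given observables. A known invertible noise channel before the measurement only replaces one IC POVM by another.

We use the three qubit POVMs of [3].

- **Pauli-6** has $M_a=\frac13|\psi_a\rangle\langle\psi_a|$ and $D_a=3|\psi_a\rangle\langle\psi_a|-I$, where $\psi_a$ runs over the six Pauli eigenstates.
- **Tetrahedral** has $M_a=\frac14(I+\mathbf s_a\cdot\boldsymbol\sigma)$ and $D_a=\frac12(I+3\mathbf s_a\cdot\boldsymbol\sigma)$, where the unit vectors $\mathbf s_a$ form a regular tetrahedron.
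- **Pauli-4** has $M_\mu=\frac16(I+\sigma_\mu)$ for $\mu=x,y,z$, and a fourth element that completes the sum. Its duals satisfy $\operatorname{tr}(D_a\sigma_\mu)=6\delta_{a\mu}-1$.

### B. Two constants of a POVM

Let $E_1,\dots,E_{d^2-1}$ be traceless Hermitian matrices with $\operatorname{tr}(E_\mu E_\nu)=d\,\delta_{\mu\nu}$. For qubits we take the Pauli matrices. Let $\Gamma$ be the Hermitian matrix with $d\times d$ blocks

$$\Gamma_{\mu\nu}=\sum_a\operatorname{tr}(D_aE_\mu)\operatorname{tr}(D_aE_\nu)\,M_a-E_\mu E_\nu . \tag{2}$$

Our general bound depends on the POVM only through two numbers. One is any upper bound $g>0$ on the eigenvalues of $\Gamma$. The other is the largest trace norm, $\lambda=\max_a\|D_a\|_1$.

## III. Classical Shadows for Sums of Local Terms

### A. Observables of degree $k$

Measure each site of an $n$-site state $\rho$ with the POVM. By (1), the outcomes $a_1,\dots,a_n$ give an unbiased estimate

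$$\hat o=\operatorname{tr}\big[O\,(D_{a_1}\otimes\cdots\otimes D_{a_n})\big] \tag{3}$$

of $\operatorname{tr}(O\rho)$.

We say that $O$ has *degree at most $k$* if it is a sum of operators that each act on at most $k$ sites. The number of terms and their overlaps are unrestricted. Throughout, $k\ge1$, $\|\cdot\|$ is the operator norm and $\log$ is the natural logarithm. We write $T_k$ for the Chebyshev polynomial, so that

$$\tfrac12(3+2\sqrt2)^k\le T_k(3)\le(3+2\sqrt2)^k .$$

### B. The algorithm and its performance guarantee

**Algorithm.**

1. Measure $N$ independent copies of $\rho$ and store the outcomes. This step does not depend on the observables.
2. For each observable, compute the $N$ values (3).
3. Return their *sample mean*. Alternatively, clip each value to $[-V/(2\epsilon),V/(2\epsilon)]$, with $V$ as below, and return the *clipped mean*.

**Theorem 1.** *Let $O_1,\dots,O_L$ be Hermitian operators of degree at most $k$ and norm at most one, on any number of sites. In each case below, their estimates satisfy $\mathbb E\,\hat o^2\le V$ and $|\hat o|\le R$.*

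| Case | POVM | Further assumption | $V$ | $R$ |
|---|---|---|---|---|
| (a) | any IC POVM | none | $(1+\sqrt g)^{2k}$ | $T_k(\lambda)$ |
| (b) | Pauli-6 | none | $(21/4)^k$ | $T_k(3)$ |
| (c) | Pauli-6 | $\rho$ is fully separable | $4^k$ | $T_k(3)$ |
| (d) | Pauli-6 | each $O_i$ acts on at most $k$ qubits | $(13/4)^k$ | $3^k$ |
| (e) | tetrahedral | none | $(1+\sqrt3)^{2k}$ | $T_k(3)$ |
| (f) | Pauli-4 | none | $16^k$ | $T_k(\sqrt{27})$ |

*With probability at least $1-\delta$, all $L$ sample means are within $\epsilon$ of the values $\operatorname{tr}(O_i\rho)$, provided that*

$$N\ge\Big(\frac{2V}{\epsilon^2}+\frac{4R}{3\epsilon}\Big)\log\frac{2L}{\delta}. \tag{4}$$

*The same holds for the clipped means, provided that*

$$N\ge\frac{10V}{\epsilon^2}\log\frac{2L}{\delta}. \tag{5}$$

The proof is in Appendices A.1 to A.3. In the notation of [3], the bound (4) corresponds to $B=4V+8R\epsilon/3$. In case (b) this is below $4\cdot9^k$ for every $k$ and every $\epsilon\le1$.

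### C. Limits on performance

**Theorem 2.** *Consider the Pauli-6 POVM, and let $0<\delta\le1/2$. In each part, there are $L$ observables of degree at most $k$ and norm at most one with the stated property.*

*(i) Let $\epsilon\le1$ and $\log(L/4\delta)\ge4k^4$. If the sample means achieve error $\epsilon$ with failure probability at most $\delta$ on the maximally mixed state, then*

$$N\ge\frac{T_k(3)}{30\,k^4\,\epsilon}\log\frac{L}{4\delta}.$$

*(ii) Let $k\ge3$ and $\epsilon\le\epsilon_0(k)$, where $\epsilon_0(k)>0$ depends only on $k$. If any procedure using the $N$ outcome strings achieves error $\epsilon$ with failure probability at most $\delta$ on all fully separable states, then*

$$N\ge c_0\,\frac{4^k}{k^4\,\epsilon^2}\log\frac{L}{8\delta},$$

*where $c_0>0$ is a universal constant.*

The proofs are in Appendices A.4 and A.5. In case (b), the second term of (4) dominates up to a constant when $0.91^k\le\epsilon\le1$. In that range, and for $\log(L/4\delta)\ge4k^4$, part (i) determines the sample complexity of the mean up to a factor $O(k^4)$. At small $\epsilon$, part (ii) matches case (c) of (5) up to the same factor.

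## IV. Comparison of Bounds

The table lists the base of the exponential in $k$ for Pauli-6, for guarantees of the form $N=O(C^k\epsilon^{-2}\log(2L/\delta))$.

| Setting | Earlier bounds | Theorem 1 | Lower bound |
|---|---|---|---|
| supported on $k$ qubits | $9$ [3], $4$ [2] | $3.25$ | $3$ [2] |
| all terms of weight $k$ | $9$ [5] | $5.25$ | $3$ [2] |
| degree $k$ | $52.5$, from [6] | $5.25$ | $4$ |
| degree $k$, separable states | $52.5$, from [6] | $4$ | $4$ |
| degree $k$, sample mean | $52.5$, from [6] | $3+2\sqrt2$ | $3+2\sqrt2$ |

The elementary range bound $R=T_k(3)$ alone would replace $52.5$ by about $34$. The rest of the gain comes from the second moment.

For the tetrahedral and Pauli-4 POVMs, the Hoeffding argument of [3] gives bases $9$ and $25$ for single Pauli strings. Theorem 1 gives $7.47$ and $16$ for all observables of degree $k$, still with the sample mean.

## V. Discussions

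For sums of $k$-body terms, the operator norm and the degree control the cost of POVM-based shadows. Under Pauli-6, such sums are exponentially harder than observables on $k$ qubits, since the bases are at least $4$ and at most $13/4$, respectively.

Ref. [3] found that the sample mean is adequate for local Pauli strings. For general sums at fixed accuracy and large $\log(L/\delta)$, it is exponentially worse than the clipped mean.

We have not determined the optimal base for unrestricted estimators on entangled states. It lies between $4$ and $21/4$. The bound in Theorem 2(ii) needs small $\epsilon$, so a smaller base may be possible at fixed accuracy.

## Appendix A: Sample complexity

In A.1 to A.3, $O$ is Hermitian, has degree at most $k$ and satisfies $\|O\|\le1$.

### A.1 Second moment of a single estimate

A *form* is a matrix-valued function $Q(A,A')$ of two $d\times d$ matrices, antilinear in $A$ and linear in $A'$. We write $Q\succeq0$ if the block matrix of its values on a basis is positive semidefinite. Equivalently,

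$$Q(A,A')=\Theta(A)^\dagger\,\Theta(A')$$

for a linear map $\Theta$ into rectangular matrices, which we call a *factor* of $Q$. Stacking factors vertically adds their forms.

Tensor products of forms are defined on product operators and extended by sesquilinearity. If $\Theta$ is a factor of $Q$, then $\Theta^{\otimes n}$ is a factor of $Q^{\otimes n}$. Tensor powers preserve the order of positive block matrices, so

$$0\preceq Q\preceq Q'\quad\Longrightarrow\quad Q^{\otimes n}(O,O)\le Q'^{\,\otimes n}(O,O). \tag{6}$$

The second moment of (3) is

$$\mathbb E\,\hat o^2=\operatorname{tr}\big[\rho\,\mathcal B^{\otimes n}(O,O)\big],\qquad \mathcal B(A,A')=\sum_a\overline{\operatorname{tr}(D_aA)}\,\operatorname{tr}(D_aA')\,M_a , \tag{7}$$

and $\mathcal B\succeq0$. The degree enters through the following lemma.

**Lemma 1.** *Let $\Theta_w$ be linear maps such that $\Theta_w(I)$ and all $w\,\Theta_w(E_\mu)$ are holomorphic near the closed unit disc. If $\|\Theta_w^{\otimes n}(O)\|\le1$ for $|w|=1$, then $\|\Theta_r^{\otimes n}(O)\|\le r^{-k}$ for $0<r<1$.*

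*Proof.* Expand $O$ in tensor products of $I$ and the $E_\mu$. Each product that occurs has at most $k$ traceless factors. Hence $w^k\Theta_w^{\otimes n}(O)$ is holomorphic, and the maximum principle bounds its norm by one. ∎

Write $\tau(A)=\operatorname{tr}(A)/d$ and $A_0=A-\tau(A)I$. Define

$$G(A,A')=\tau(A_0^\dagger A_0')\,I,\qquad H(A,A')=\frac{A_0^\dagger A_0'}{d^2-1},\qquad J=G-H .$$

These forms vanish when either argument is $I$. On the basis $E_\mu$, the block matrix of $G$ is the identity. That of $H$ is an orthogonal projection, because $\sum_\mu E_\mu^2=(d^2-1)I$. So $H,J\succeq0$, and we fix factors $\Theta_H,\Theta_J$. Put

$$Q_{x,y}(A,A')=A^\dagger A'+x\,H(A,A')+y\,J(A,A').$$

**Lemma 2.** *Let $s>0$ and $0<v\le d^2/(d^2-1)$. Set $\beta=(d^2-1)v$ and*

$$y=vs^2,\qquad x=y\Big(d^2-\frac{\beta s}{1+s}\Big).$$

*Then $Q_{x,y}^{\otimes n}(O,O)\le(1+s)^{2k}I$.*

*Proof.* The map $\Phi_c(A)=\tau(A)I+cA_0$ is unital, and it is completely positive for $-1/(d^2-1)\le c\le1$. Direct expansion gives

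$$\begin{aligned}\Phi_c(A^\dagger A')-\Phi_c(A)^\dagger\Phi_c(A')&=c(1-c)A_0^\dagger A_0'+(1-c)G(A,A')\\&=(1-c)\big[J+(1+(d^2-1)c)H\big](A,A').\end{aligned} \tag{8}$$

Let $r=1/(1+s)$ and define

$$u=\frac{(1-rw)(1-r/w)}{(1+r)^2},\qquad \zeta=\frac{1-rw}{(1+r)w},\qquad \eta=\frac{\sqrt r\,(1+w)}{1+r}.$$

On $|w|=1$ we have $|\zeta|^2=u$ and $|\eta|^2=1-u$, so $0\le u\le1$. Let $\Theta_w$ be the vertical stack of the four maps

$$\Phi_{1-vu},\qquad \sqrt v\,\zeta\,\Theta_J,\qquad \sqrt{v(d^2-\beta)}\,\zeta\,\Theta_H,\qquad \sqrt{v\beta}\,\zeta\eta\,\Theta_H .$$

Then $\Theta_w(I)$ is constant and each $w\,\Theta_w(E_\mu)$ is a polynomial in $w$.

For $|w|=1$, the number $c=1-vu$ lies in the completely positive range, and

$$1+(d^2-1)c=(d^2-\beta)+\beta(1-u).$$

By (8), $\Theta_w$ is a factor of the form $\Phi_c(A^\dagger A')$. Therefore

$$\|\Theta_w^{\otimes n}(O)\|^2=\|\Phi_c^{\otimes n}(O^2)\|\le1 .$$

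At $w=r$ we have $u=0$, $\zeta=s$ and $\eta^2=1/(1+s)$. So $\Theta_r$ is a factor of $Q_{x,y}$, and Lemma 1 completes the proof. ∎

**Case (a).** By (1), $\mathcal B(A,A')-A^\dagger A'$ vanishes when either argument is $I$. On the $E_\mu$ its block matrix is $\Gamma$. Hence $\mathcal B\preceq Q_{g,g}$. Take $v=1$ and $s=\sqrt g$ in Lemma 2, so that $x\ge y=g$. Then (6) and (7) give $\mathbb E\,\hat o^2\le(1+\sqrt g)^{2k}$.

### A.2 Sharper bounds for specific POVMs

Now let $d=2$, and define

$$F(x,y)=\operatorname{tr}\big[\rho\,Q_{x,y}^{\otimes n}(O,O)\big].$$

The three forms in $Q_{x,y}$ are positive, so $F$ is a polynomial with nonnegative coefficients. Lemma 2 with $v=4/3$ therefore gives, for complex $x,y$ and $s>0$,

$$|F(x,y)|\le(1+s)^{2k}\qquad\text{if}\quad |y|\le\frac{4s^2}{3},\quad |x|\le\frac{16s^2}{3(1+s)}. \tag{9}$$

The polynomial $F$ also has a symmetry. Change variables by

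$$x=\gamma+2\kappa-3,\qquad y=\gamma-\kappa .$$

Then $Q_{x,y}(\sigma_\mu,\sigma_\mu)=\gamma I$, and $Q_{x,y}(\sigma_\mu,\sigma_\nu)=\kappa\,\sigma_\mu\sigma_\nu$ for $\mu\ne\nu$. Also $Q_{x,y}(I,\sigma_\mu)=Q_{x,y}(\sigma_\mu,I)=\sigma_\mu$. On Pauli strings, exchanging the two arguments thus has the same effect as replacing $\kappa$ by $-\kappa$. The Pauli coefficients of $O$ are real, so

$$F(\gamma+2\kappa-3,\ \gamma-\kappa)=F(\gamma-2\kappa-3,\ \gamma+\kappa). \tag{10}$$

**Case (b).** For Pauli-6, $\mathcal B(\sigma_\mu,\sigma_\nu)=3\delta_{\mu\nu}I$, which means $\mathcal B=Q_{0,3}$. Put $\gamma=3+z^2/2$ and $\kappa=3z/2$, and let

$$\phi(z)=F\Big(3z+\frac{z^2}{2},\ 3-\frac{3z}{2}+\frac{z^2}{2}\Big).$$

By (10), $\phi$ is an even polynomial. Also $\phi(0)=\mathbb E\,\hat o^2$. For $z=e^{i\theta}$, the two arguments of $F$ satisfy

$$|x|\le\frac72,\qquad |y|^2=6\cos^2\theta-\frac{21}{2}\cos\theta+\frac{17}{2}\ge\frac{125}{32}.$$

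Set $s(\theta)=\sqrt{3|y|/4}$. Then $s\ge1.21$, and hence $16s^2/(3(1+s))>7/2$. So (9) gives $|\phi(e^{i\theta})|\le(1+s(\theta))^{2k}$.

Let $\langle\cdot\rangle$ denote the average over $-\pi/2\le\theta\le\pi/2$. Since $\langle\cos^2\theta\rangle=1/2$ and $\langle\cos\theta\rangle=2/\pi$,

$$\langle s\rangle^4\le\langle s^4\rangle=\frac9{16}\Big(\frac{23}{2}-\frac{21}{\pi}\Big)<2.71<1.29^4 .$$

Because $\phi$ is even, $\langle\log|\phi|\rangle$ equals the average over the whole circle. Subharmonicity of $\log|\phi|$ and concavity of the logarithm give

$$\log\phi(0)\le\langle\log|\phi|\rangle\le2k\log(1+\langle s\rangle)\le 2k\log2.29 .$$

Finally, $2.29^2<21/4$.

**Case (c).** The second moment is linear in $\rho$, and $Q_{0,3}$ is covariant under single-qubit unitaries. These unitaries preserve degree and norm, so we may assume $\rho=|0\rangle\langle0|^{\otimes n}$. The second moment is then the $n$th tensor power, evaluated at $(O,O)$, of the scalar form

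$$\langle0|\mathcal B(A,A)|0\rangle=|a_0+a_z|^2+3|a_x|^2+3|a_y|^2+2|a_z|^2, \tag{11}$$

where $A=a_0I+\mathbf a\cdot\boldsymbol\sigma$.

For $\omega=(I+c\sigma_z)/2$ with $|c|\le1$, consider the scalar form

$$\operatorname{tr}(\sqrt\omega A^\dagger\sqrt\omega A)=|a_0+ca_z|^2+\sqrt{1-c^2}\,\big(|a_x|^2+|a_y|^2\big)+(1-c^2)|a_z|^2 . \tag{12}$$

With $\Omega=\omega^{\otimes n}$, its tensor power at $(O,O)$ is $\operatorname{tr}(\sqrt\Omega\, O\sqrt\Omega\, O)$. By Cauchy–Schwarz, this is at most $\operatorname{tr}(\Omega O^2)\le1$.

Put $c=\frac25(w+1/w)$ and $f=(4-w^2)/5$. The function $f$ has a holomorphic square root for $|w|<2$. Define the column vector

$$\Theta_w(A)=\Big(a_0+ca_z,\ \ \frac{\sqrt f}{w}a_x,\ \ \frac{\sqrt f}{w}a_y,\ \ \frac fw a_z\Big)^{\mathsf T}.$$

On $|w|=1$, $c$ is real and $|f|^2=1-c^2$, so $\Theta_w$ is a factor of (12). At $w=1/2$ we have $c=1$ and $f=3/4$, so

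$$\|\Theta_{1/2}(A)\|^2=|a_0+a_z|^2+3|a_x|^2+3|a_y|^2+\tfrac94|a_z|^2 .$$

This dominates (11). Lemma 1 and (6) give $\mathbb E\,\hat o^2\le4^k$.

**Case (d).** Evaluating both sides on $I$ and the Pauli matrices verifies the identity

$$\tfrac{13}{4}\,\Phi_{1/13}(A^\dagger A')=\mathcal B(A,A')+\tfrac14\big(3\tau(A)I-A_0\big)^\dagger\big(3\tau(A')I-A_0'\big).$$

The last form is positive. Apply (6) on the support of $O$, which has at most $k$ qubits. Tensor powers of $\Phi_{1/13}$ are unital and positive, so $\mathbb E\,\hat o^2\le(13/4)^k$.

**Case (e).** After a rotation, the $\mathbf s_a$ are the vectors $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs. Identifying forms with their block matrices, (2) becomes $\Gamma=3J+\sqrt3\,P$. Here $P_{\mu\mu}=0$, and $P_{\mu\nu}$ is the third Pauli matrix when $\mu\ne\nu$.

The blocks of $P^2$ are $2I$ on the diagonal and $-\sigma_\mu\sigma_\nu$ off it, so $P^2=3J$. Since $J$ is a projection, $P\le\sqrt3\,J$ and $\Gamma\le6J$. By (6), (10) and (9) with $s=\sqrt3$,

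$$\mathbb E\,\hat o^2\le F(0,6)=F(4,4)\le(1+\sqrt3)^{2k}.$$

**Case (f).** Here $\Gamma_{\mu\nu}=36(\delta_{\mu\nu}M_\mu-M_\mu M_\nu)$. The block matrix $[M_\mu M_\nu]$ is positive and $M_\mu\le I/3$, so $\Gamma\le12\,G$. By (9) with $s=3$, we get $\mathbb E\,\hat o^2\le F(12,12)\le16^k$.

### A.3 Range and concentration

We use Chebyshev's extremal property [13]. If a real polynomial $p$ of degree at most $k$ satisfies $|p|\le1$ on $[-1,1]$, then $|p(t)|\le T_k(t)$ for $t\ge1$.

Split $D_a$ into its positive and negative parts, and add the same multiple of $I$ to both if necessary. This gives states $\rho_a^\pm$ with

$$D_a=\tfrac{1+\lambda}{2}\rho_a^++\tfrac{1-\lambda}{2}\rho_a^- .$$

Consider

$$p(t)=\operatorname{tr}\Big[O\bigotimes_j\Big(\tfrac{1+t}{2}\rho_{a_j}^++\tfrac{1-t}{2}\rho_{a_j}^-\Big)\Big].$$

Each tensor factor has trace one, so $p$ has degree at most $k$. On $[-1,1]$ the factors are states, so $|p|\le1$. Hence $|\hat o|=|p(\lambda)|\le T_k(\lambda)$.

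We have $\lambda=3$ for Pauli-6 and the tetrahedral POVM, and $\lambda=\sqrt{27}$ for Pauli-4. In case (d), Hölder's inequality on the support gives $|\hat o|\le3^k$. This proves the entries $R$ of the table.

Bernstein's inequality [14] concerns $N$ independent copies of a variable $X$ with variance at most $V$ and $|X-\mathbb EX|\le b$. Their mean deviates from $\mathbb EX$ by more than $\epsilon$ with probability at most

$$2\exp\Big(-\frac{N\epsilon^2}{2V+2b\epsilon/3}\Big).$$

Taking $b=2R$ and a union bound over the observables proves (4).

Clipping at $t=V/(2\epsilon)$ does not increase the second moment. It changes the expectation by at most

$$\mathbb E(|\hat o|-t)_+\le\frac{\mathbb E\,\hat o^2}{4t}\le\frac\epsilon2 .$$

Bernstein's inequality with $b=2t$ and deviation $\epsilon/2$ gives failure probability at most $2\exp(-3N\epsilon^2/(28V))$. A union bound proves (5) and completes the proof of Theorem 1. ∎

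### A.4 Lower bound for the sample mean

Both lower bounds place one observable on each of $L$ disjoint blocks of qubits. Suppose the blocks fail independently with probability $p_{\rm err}$, and the total failure probability is at most $\delta\le1/2$. Then

$$p_{\rm err}\le-\frac{\log(1-\delta)}{L}\le\frac{2\delta}{L}. \tag{13}$$

Let $\ell$ be the odd member of $\{k-1,k\}$, so that $T_\ell(3)\ge T_k(3)/6$. On a block of $b=k^4$ qubits, put

$$O=T_\ell\Big(\frac1b\sum_{j=1}^b\sigma_z^{(j)}\Big),\qquad p(t)=\operatorname{tr}\Big[O\Big(\frac{I+t\sigma_z}{2}\Big)^{\otimes b}\Big].$$

The observable $O$ has degree at most $\ell$ and norm at most one.

For $|t|\le1$, $p(t)$ is the expectation of $T_\ell$ at the average of $b$ independent signs of mean $t$. That average has variance at most $1/b$, and $|T_\ell''|\le \ell^4/3$ on $[-1,1]$ [13]. Taylor's theorem gives $|p-T_\ell|\le1/6$ on this interval. The extremal property, applied to $6(p-T_\ell)$, yields

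$$p(3)\ge\tfrac56T_\ell(3)\ge\tfrac5{36}T_k(3).$$

On the maximally mixed state, $\hat o$ is symmetric about zero because $T_\ell$ is odd. It equals $p(3)$ when every qubit gives the outcome $|0\rangle$, which has probability $6^{-b}$.

Let $j=\lfloor\epsilon N/p(3)\rfloor+1$. Since $p(3)\ge5/2$ and $\epsilon\le1$, we have $j\le N$. With probability at least $\frac12 6^{-bj}$, the first $j$ values equal $p(3)$ and the others have a nonnegative sum. The sample mean then exceeds $\epsilon$, while the true value is zero.

By (13) and $\log6<2$,

$$j\ge\frac{\log(L/4\delta)}{2k^4}\ge2 .$$

Thus $\epsilon N/p(3)\ge j-1\ge j/2$. Since $5/144>1/30$, this proves Theorem 2(i). ∎

### A.5 Lower bound for arbitrary estimators

The observable is a sum of hopping terms with random signs, as in the Kahane–Salem–Zygmund construction [15], multiplied by a polynomial in the number of excitations.

**The observable.** Let $h=\lfloor3k/8\rfloor\ge1$ and $m=k-2h$. Use blocks of $b=k^2$ qubits, and let $W=\sum_j|1\rangle\langle1|_j$. The number of ordered pairs $(S,S')$ of disjoint $h$-element subsets of a block is

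$$K=\frac{b!}{h!^2\,(b-2h)!}.$$

Let $X_{SS'}$ act as $|1\rangle\langle0|$ on each qubit of $S$, as $|0\rangle\langle1|$ on each qubit of $S'$, and as the identity elsewhere. It commutes with $W$, squares to zero, and has adjoint $X_{S'S}$.

Let $q(w)=Q_m(w-h;h,h,b-2h)$, where $Q_m$ is the Hahn polynomial of degree $m$. Its normalization and orthogonality relation [16, Sec. 9.5] give $q(h)=1$ and

$$\Sigma:=\sum_{w=h}^{b-h}\binom wh\binom{b-w}{h}q(w)^2=\frac{(b+m+1)!\;m!\;(b-k)!}{(k+m+1)\;k!\;(b-2h)!^2}.$$

Consequently,

$$\frac K\Sigma=\frac{k!}{h!^2\,m!}\cdot\frac{k+m+1}{b+m+1}\prod_{j=1}^m\frac{b-k+j}{b+j}\ \ge\ \frac1{4k}\cdot\frac{k!}{h!^2\,m!}.$$

Here the middle fraction is at least $1/k$, and the product is at least $(1-1/k)^k\ge1/4$.

The quantity $\frac{k!}{h!^2m!}(3/8)^{2h}(1/4)^m$ is a trinomial probability at bounded distance from its mean. By Stirling's formula it is at least a universal constant times $1/k$. Hence, for a universal $c_1>0$,

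$$\Big(\frac32\Big)^{2h}\frac K\Sigma\ge c_1\frac{4^k}{k^2}. \tag{14}$$

For signs $\xi_{SS'}=\xi_{S'S}$, define

$$Y=q(W)\sum_{(S,S')}\xi_{SS'}X_{SS'} .$$

This operator is Hermitian and has degree at most $m+2h=k$. It is a signed sum, over unordered pairs, of the Hermitian operators $q(W)(X_{SS'}+X_{S'S})$. Their squares add up to

$$q(W)^2\binom Wh\binom{b-W}h\le\Sigma\, I .$$

For independent uniform signs and Hermitian $D\times D$ matrices with $\sum_iA_i^2\le\Sigma I$, the matrix Rademacher inequality [17, Theorem 4.1] states that

$$\Pr\Big(\Big\|\sum_i\xi_iA_i\Big\|\ge t\Big)\le2D\,e^{-t^2/(2\Sigma)} .$$

Since $2^{b+1}e^{-(b+1)}<1$, we can fix signs for which

$$O=\frac{Y}{\sqrt{2(b+1)\Sigma}}$$

has norm at most one.

**The states.** Write $|S\rangle$ for the basis vector with ones exactly on $S$. Let

$$\Delta=\sum_{(S,S')}\xi_{SS'}|S\rangle\langle S'|,$$

which is Hermitian and traceless. For disjoint $S,S'$ we have $\langle S'|Y|S\rangle=\xi_{SS'}$, so $\operatorname{tr}(O\Delta)=K/\sqrt{2(b+1)\Sigma}$. Define

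$$\rho_\pm=\frac12|0\rangle\langle0|^{\otimes b}+\frac12\Big(\frac{I}{2^b}\pm2t\Delta\Big),\qquad t=\frac{2\epsilon}{\operatorname{tr}(O\Delta)} .$$

The maximally mixed state is an interior point of the fully separable states. Choose $\epsilon_0(k)$ so that both operators in parentheses are positive definite and fully separable for $\epsilon\le\epsilon_0(k)$. The expectations of $O$ in $\rho_+$ and $\rho_-$ differ by $4\epsilon$.

**The outcome distributions.** Let $p_\pm$ and $p_0$ be the Pauli-6 distributions of $\rho_\pm$ and $|0\rangle\langle0|^{\otimes b}$. Then $p_\pm>0$ and $p_\pm\ge p_0/2$.

For an outcome string $\mathbf a$, put $\Delta(\mathbf a)=\operatorname{tr}[\Delta\bigotimes_jM_{a_j}]$. If $p_0(\mathbf a)=0$, some qubit gave the outcome $|1\rangle$. No term of $\Delta$ has a factor $|1\rangle\langle1|$, so $\Delta(\mathbf a)=0$. Otherwise

$$\frac{\Delta(\mathbf a)}{p_0(\mathbf a)}=\sum_{(S,S')}\xi_{SS'}\prod_{j\in S}\chi_j\prod_{j\in S'}\overline{\chi_j},\qquad \chi_j=\frac{\langle0|M_{a_j}|1\rangle}{\langle0|M_{a_j}|0\rangle}.$$

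Under $p_0$ the $\chi_j$ are independent. Each equals $0$ with probability $1/3$, and each of $\pm1,\pm i$ with probability $1/6$. So $1,\chi_j,\overline{\chi_j}$ are orthogonal and $\mathbb E|\chi_j|^2=2/3$. The $K$ products are therefore orthogonal, and the ratio has second moment $K(2/3)^{2h}$.

We bound the relative entropy by the $\chi^2$-divergence and use (14):

$$\begin{aligned}\mathrm{KL}(p_+\|p_-)&\le\sum_{\mathbf a}\frac{4t^2\Delta(\mathbf a)^2}{p_-(\mathbf a)}\le8t^2K\Big(\frac23\Big)^{2h}\\&=64(b+1)\,\epsilon^2\,\frac\Sigma K\Big(\frac23\Big)^{2h}\le\frac{128\,k^4\epsilon^2}{c_1\,4^k}.\end{aligned} \tag{15}$$

**Many observables.** Prepare each of the $L$ blocks in $\rho_+$ or $\rho_-$, using independent uniform signs that are the same for all copies. Each resulting state is fully separable, and estimates with error at most $\epsilon$ determine all $L$ signs.

The data from different blocks are independent, and each block's data depend only on its own sign. The best probability of recovering every sign is thus $(1-p_{\rm err})^L$, where $p_{\rm err}$ is the optimal error probability for one block. The Bretagnolle–Huber inequality [18, Lemma 2.6] gives

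$$p_{\rm err}\ge\tfrac14e^{-N\,\mathrm{KL}(p_+\|p_-)}.$$

With (13), this implies $N\,\mathrm{KL}(p_+\|p_-)\ge\log(L/8\delta)$. Now (15) proves Theorem 2(ii) with $c_0=c_1/128$. ∎
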